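# Maximum Principle and Overshoot for Conjugate Gradient Type Methods in Impulse Noise Removal

Claude

*Autonomous unpublished manuscript*

**Summary.** Cai, Chan and Morini remove impulse noise by minimizing a smooth edge-preserving functional with five conjugate gradient methods that use no line search. They ignore the bounds on the gray levels because the minimizer satisfies them. We determine which of the five methods extend this property from the minimizer to the iterates. We consider a class of potentials containing $\sqrt{t^2+\alpha}$, take identity matrices in the step length formula, and study the worst case over noise sets and initial guesses in the dynamic range. Let $\theta\in(0,1)$ be the normalized step parameter. The conjugate descent iterates always stay in the range if and only if $\theta\le 6-4\sqrt2$, and the Polak–Ribière iterates do so if $\theta\le 2/5$. For every $\theta$, the other three methods leave the range by arbitrarily large amounts. With $c$ noisy pixels, the Dai–Yuan and Hestenes–Stiefel methods can create impulses of height proportional to $\sqrt c$.

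## 1 Introduction

An image corrupted by impulse noise has some pixels replaced by meaningless values and the others left intact. The two-phase method of Chan, Ho and Nikolova [2] first locates the damaged pixels and then fills them in by minimizing an edge-preserving functional. Cai, Chan and Morini [1] made this functional smooth and minimized it by the conjugate gradient (CG) methods of Sun and Zhang [15]. They considered the Fletcher–Reeves (FR), Polak–Ribière (PR), Hestenes–Stiefel (HS), conjugate descent (CD) and Dai–Yuan (DY) formulas. They showed that the minimizer lies in the dynamic range and gave a global convergence theorem for all five. The problem has since become a standard test for CG methods, see for example [8, 17].

A computation returns an iterate, however, and one badly wrong pixel in it is a new impulse. It is therefore natural to ask whether the iterates also respect the dynamic range. Convergence theorems for closed-form steps [7, 15] and worst-case rates for exact line searches [3] concern gradient norms and function values, and they do not answer this. For linear CG the Euclidean error decreases [4], which bounds the error in one of $c$ pixels only by $O(\sqrt c)$. Bounds can be imposed by changing the algorithm, as in [12], but our question is about the methods as they stand.

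The closest results we know are on monotonicity of linear multistep methods. Shu [13] writes a step as a convex combination of Euler steps. Hundsdorfer, Ruuth and Spiteri [6] cover more schemes by taking the starting procedure into account, see also [5]. We borrow both ideas. In those works the coefficients are prescribed. In a CG method they depend on the whole image, so one part of the image can force unsuitable steps on another.

In this paper we show that the five formulas fall into two classes. For small steps, PR and CD satisfy an exact maximum principle, and for CD we find the best possible step bound. For FR, DY and HS, no step parameter gives a bound on the gray levels that is independent of the image size. Table 1 lists the results. There $W(c)$ is the largest amount by which an iterate can leave the range when there are at most $c$ noisy pixels.

**Table 1.** Worst-case overshoot under Assumption 1, with step (3) and $0<\theta<1$

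| Method | Result | Theorem |
|---|---|---|
| CD | $W\equiv0$ if and only if $\theta\le6-4\sqrt2$ | 1, 2 |
| PR | $W\equiv0$ if $\theta\le 2/5$, and $W\not\equiv0$ if $\theta\ge3/4$ | 1, 2 |
| FR | $W(c)\to\infty$ | 3 |
| DY | $c^{1/2}\lesssim W(c)\lesssim c^{1/2+2\theta/(2+3\theta)}$ for large $c$ | 4 |
| HS | $W(c)\gtrsim c^{1/2}$ for large $c$, already at the fourth iterate | 5 |

We also show that a Wolfe line search does not help. All lower bounds are worst-case statements. As in the convergence theorem of [1], the noise set and the initial guess need not come from a particular filter, and no stopping test is applied.

The paper is organized as follows. Section 2 recalls the functional and the methods. Section 3 proves the maximum principle, Section 4 constructs the examples, and Section 5 concludes.

## 2 Review of the Conjugate Gradient Type Methods

### The Functional

We shift the gray levels so that the dynamic range is $[-R,R]$. Let $\mathcal N$ be a proper subset of a rectangular pixel grid, with $c$ elements. Its pixels are *noisy*, and its connected components for the four-neighbor relation are *clusters*. The other pixels are *clean* and carry fixed values in $[-R,R]$. We extend $u\in\mathbb R^c$ by these values. The functional of [1] is

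$$\mathcal F(u)=2\sum_{\{i,j\}}\varphi(u_i-u_j),\qquad (\nabla\mathcal F(u))_i=2\sum_{j\sim i}\varphi'(u_i-u_j),\tag{1}$$

where the first sum is over the pairs of neighbors, or *edges*, that meet $\mathcal N$.

**Assumption 1.** The potential $\varphi$ is even, twice continuously differentiable, and real analytic near $0$. Moreover $0<\varphi''\le\varphi''(0)$ and $\ell=\sup|\varphi'|<\infty$.

This is assumed throughout. It holds for both examples in [1], namely $\sqrt{t^2+\alpha}$ and $\log\cosh(\alpha t)$. The gradient of $\mathcal F$ has Lipschitz constant $\mu=16\varphi''(0)$. The functional is strictly convex, and its minimizer $u^*$ lies in $\mathcal B=[-R,R]^c$ [1, Theorems 1 and 2].

### The Minimization Algorithm

Let $g_k=\nabla\mathcal F(u_k)$, $y_k=g_{k+1}-g_k$ and $f_k=\mathcal F(u_k)-\mathcal F(u^*)$. The iteration is

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad u_{k+1}=u_k+\alpha_kd_k,\tag{2}$$

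where $\beta_k$ is, for FR, PR, HS, CD and DY respectively,

$$\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \frac{\|g_k\|^2}{-d_{k-1}^Tg_{k-1}},\quad \frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

We use the Sun–Zhang step with identity matrices, as in the computations of [1]:

$$\alpha_k=-\delta\,\frac{g_k^Td_k}{\|d_k\|^2},\qquad \theta=\delta\mu\in(0,1).\tag{3}$$

Thus $s_k=u_{k+1}-u_k=-\delta p_k$, where $p_k$ is the orthogonal projection of $g_k$ on the line spanned by $d_k$. Convexity and the Lipschitz bound give

$$f_k-\delta\|p_k\|^2\le f_{k+1}\le f_k-(1-\theta/2)\,\delta\|p_k\|^2.\tag{4}$$

The iteration ends if a denominator vanishes. This can happen away from $u^*$ for HS, where $c=1$ gives $d_1=0$.

### The Overshoot

An *instance* consists of a grid, a noise set, clean values and an initial guess $u_0\in\mathcal B$. The *overshoot* of $u$ is $\operatorname{ov}(u)=\max(\|u\|_\infty-R,0)$. For a given method and $\theta$, let $W(c)$ be the supremum of $\operatorname{ov}(u_k)$ over all iterates of all instances with at most $c$ noisy pixels. The letter $C$ denotes positive constants depending only on $\varphi$ and $R$.

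**Lemma 1.** *Every iterate satisfies $\operatorname{ov}(u_k)^2\le Ccf_k$, and $W(c)\le Cc$.*

*Proof.* Put $\varphi_0=\varphi-\varphi(0)$. This function is superadditive on $[0,\infty)$, and $\varphi_0(t)\ge\min(t^2,|t|)/C$. Write $u_k=\bar u+e$, where $\bar u$ is $u_k$ clipped to $[-R,R]$. Across any edge, the differences of $\bar u$ and of $e$ cannot have opposite signs. Hence

$$f_k\ge\mathcal F(u_k)-\mathcal F(\bar u)\ge2\sum_{\{i,j\}}\varphi_0(e_i-e_j)\ge2c\,\varphi_0(\operatorname{ov}(u_k)/c).$$

The last step is Jensen's inequality along a path of at most $c$ edges from the worst pixel to a clean one. Since $f_k\le f_0\le Cc$, the ratio $\operatorname{ov}(u_k)/c$ is bounded, and both claims follow. □

## 3 The Maximum Principle

Let $\mathcal G(u)=u-(2/\mu)\nabla\mathcal F(u)$. By (1), each entry of $\mathcal G(u)$ is a convex combination of the values at a pixel and its neighbors. Hence $\mathcal G(\mathcal B)\subseteq\mathcal B$. The Jacobian of $\mathcal G$ is nonnegative with row sums at most one, so $\mathcal G$ also preserves every maximum-norm ball centered at $u^*$.

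To transfer such properties to the CG iterates, we put $h=\theta/2$, $A_k=\alpha_k/\delta$ and $b_k=\beta_k/A_{k-1}$. Then

$$-d_k=g_k+b_kp_{k-1},\qquad p_k=A_k(g_k+b_kp_{k-1}).\tag{5}$$

With $b^\pm=\max(\pm b,0)$, define

$$\eta_0=h,\qquad \xi_k=\frac{\eta_k}{1-\eta_k},\qquad \eta_k=A_k\left(h+b_k^+\xi_{k-1}+b_k^-\right).$$

**Lemma 2.** *Let $\mathcal C$ be a convex set with $\mathcal G(\mathcal C)\subseteq\mathcal C$ and $u_0\in\mathcal C$. If $A_k>0$ and $\eta_k<1$ for all $k$, then $u_k\in\mathcal C$ for all $k$.*

*Proof.* We show by induction that $u_k$ and the extrapolated point $w_k=u_k+s_k/\eta_k$ lie in $\mathcal C$. We have $w_0=\mathcal G(u_0)$. For $k\ge1$, the point $u_k$ lies between $u_{k-1}$ and $w_{k-1}$. Moreover

$$\mathcal G(u_k)-u_k=-\frac{\delta g_k}{h},\qquad w_{k-1}-u_k=-\frac{\delta p_{k-1}}{\xi_{k-1}},\qquad u_{k-1}-u_k=\delta p_{k-1}.$$

Therefore (5) gives

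$$w_k=\frac{A_k}{\eta_k}\left(h\,\mathcal G(u_k)+b_k^+\xi_{k-1}w_{k-1}+b_k^-u_{k-1}\right),$$

which is a convex combination. □

The task is to bound $\eta_k$ for all the coefficient sequences that an image can produce. We do this jointly with a bound on $\tau_k$, the tangent of the angle between $g_k$ and $-d_k$.

**Theorem 1.** *Consider CD with $\theta\le6-4\sqrt2$, or PR with $\theta\le2/5$. For every instance and every $k$,*

$$u_k\in\mathcal B\qquad\text{and}\qquad\|u_k-u^*\|_\infty\le\|u_0-u^*\|_\infty.$$

*More generally, for any convex function with $\mu$-Lipschitz gradient, the iterates remain in every convex set that contains $u_0$ and is mapped into itself by $\mathcal G$.*

*Proof.* We may assume $g_0\ne0$. We verify the hypotheses of Lemma 2 by induction, together with $\tau_k\le1/2$.

Fix $k\ge1$, and scale all vectors so that $p=p_{k-1}$ has length one. Write

$$g_{k-1}=p+g^\perp,\qquad y_{k-1}=-ap+y^\perp,\qquad g^\perp,y^\perp\perp p.$$

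Put $\tau=\tau_{k-1}=\|g^\perp\|$, $\rho=1-a=g_k^Tp$ and $q=\|g_k\|$. The co-coercivity inequality $\|y_{k-1}\|^2\le\mu\,y_{k-1}^Ts_{k-1}$ [9, Theorem 2.1.5] reads

$$a^2+\|y^\perp\|^2\le\theta a.\tag{6}$$

In particular $0\le a\le\theta$ and $q\ge\rho>0$.

*The CD method.* Let $r=\sqrt2-1$, so that $2r^2=6-4\sqrt2$ and $1-r^2=2r$. We prove

$$\eta_k(1+\tau_k^2)\le\frac r{\sqrt2}.\tag{7}$$

This holds for $k=0$, since $\tau_0=0$ and $h\le r^2$. If it holds for $k-1$, then $\xi_{k-1}\le r/(1+\sqrt2\tau^2)$.

For CD we have $b_k=q^2$. Hence $-g_k^Td_k=q^2(1+\rho)$ and $\|d_k\|^2=q^2(1+2\rho+q^2)$. It follows that

$$A_k=\frac1{(2-a)(1+\tau_k^2)},\qquad \tau_k=\frac{\|g^\perp+y^\perp\|}{2-a}\le\frac{1/2+\theta/2}{2-\theta}\le\frac12.$$

By (6), $a<r$ and $\|y^\perp\|^2\le a(2r^2-a)\le2ra(r-a)$. Thus $2\tau\|y^\perp\|\le2ra+(r-a)\tau^2$. Using (6) again, and then $2r>1/\sqrt2$, we get

$$\begin{aligned}q^2&\le1-(2-2r^2)a+2\tau\|y^\perp\|+\tau^2\\&\le1-2ra+(\sqrt2-a)\tau^2\le\left(1-\frac a{\sqrt2}\right)(1+\sqrt2\tau^2).\end{aligned}$$

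Consequently

$$\eta_k(1+\tau_k^2)=\frac{h+q^2\xi_{k-1}}{2-a}\le\frac{r\,(r+1-a/\sqrt2)}{2-a}=\frac r{\sqrt2},$$

which is (7).

*The PR method.* Put $t_k=1/A_k$. We prove

$$0<t_k\le1.1,\qquad\tau_k\le1/2,\qquad\eta_k\le0.85.$$

These hold for $k=0$. Completing the square gives $\beta_k\ge-1/4$. From (6) we obtain $|\beta_k|\le\theta q$ and

$$g_k^Ty_{k-1}\le-(1-\theta)a+\tau\sqrt{\theta a}\le\frac{\theta\tau^2}{4(1-\theta)}\le\frac1{24}.$$

So $b=b_k=t_{k-1}\beta_k$ satisfies $-0.275\le b\le0.05$ and $|b|\le0.44q$.

The angle between $g_k$ and $-d_k=g_k+bp$ is therefore acute, with sine at most $0.44$. This gives $\tau_k\le1/2$ and $t_k\ge\|d_k\|/q\ge0.56$. Since $q\ge\rho\ge0.6$, the number

$$t_k-1=\frac{b(\rho+b)}{q^2+b\rho}$$

lies between $0$ and $b/\rho$. Hence $t_k\le1.1$.

If $b\le0$, then $\eta_k\le(0.2+0.275)/0.56<0.85$. If $b>0$, then $t_k\ge1$ and $\eta_k\le0.2+0.05\cdot17/3<0.85$. □

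Thus strong convexity is needed only on $\mathcal B$, rather than on a level set as in [1]. We record a consequence for later comparison with HS.

**Corollary 1.** *For the methods and steps of Theorem 1, suppose that every cluster has at most $m$ pixels. Let $\lambda=2m^{-2}\min_{|t|\le2R}\varphi''(t)$. Then*

$$\|u_k-u^*\|^2\le(\mu/\lambda)(1-\delta\lambda)^k\|u_0-u^*\|^2.$$

*Proof.* Let $x$ vanish on the clean pixels. Each $x_i^2$ is at most $m$ times the sum of $(x_j-x_l)^2$ over the edges meeting the cluster of $i$. Hence $\nabla^2\mathcal F\succeq\lambda I$ on $\mathcal B$, and $\|g_k\|^2\ge2\lambda f_k$. Since $\tau_k\le1/2$, we have $\|p_k\|^2\ge\frac45\|g_k\|^2$, so (4) gives $f_{k+1}\le(1-\delta\lambda)f_k$. Finally, $\lambda\|u_k-u^*\|^2\le2f_k\le\mu\|u_k-u^*\|^2$. □

## 4 Overshoot of the Iterates

Different clusters interact only through the scalars $\alpha_k$ and $\beta_k$. Each of our instances has a large part, the *driver*, which essentially determines these scalars. It also has a small part, the *passenger*, which is pushed out of the range.

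For FR, PR and CD, the driver imitates a quadratic in one variable with second derivative $a/\delta$. On such a quadratic, with $\rho=1-a$, we have $g_k=\rho^kg_0$ and $d_k=-t_kg_k$, where

$$t_0=1,\quad t_k=1+\frac{\beta_kt_{k-1}}{\rho},\qquad \beta_k^{FR}=\rho^2,\quad\beta_k^{PR}=-a\rho,\quad\beta_k^{CD}=\frac{\rho^2}{t_{k-1}}.\tag{8}$$

These formulas are continuous in $a\in[0,\theta]$, and every $t_k$ is positive.

**Lemma 3.** *Take a finite set of noisy pixels surrounded by clean ones, with all clean and initial values in $[-R,R]$. Let $a=0$ or $a=\theta$, and run on this set the recursion*

$$s_0=-\delta g_0,\qquad t_ks_k=-\delta g_k+\beta_kt_{k-1}s_{k-1},\tag{9}$$

*with the coefficients (8) for FR, PR or CD. Each resulting iterate is a limit of iterates of the corresponding CG method on suitable instances, restricted to this set.*

*Proof.* Consider an $L\times L$ cluster surrounded by clean pixels of value $0$. Its Hessian at $0$ is $\mu/8$ times the five-point Dirichlet Laplacian. Choose an eigenvector, with eigenvalue $a'/\delta$. Form an image containing the given set and $n$ copies of the square, each started at $\varepsilon$ times this eigenvector. The copies evolve identically.

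Divide the variables of the squares by $\varepsilon$. The rescaled gradient map tends locally uniformly to its linearization as $\varepsilon\to0$. Up to a factor that cancels in $\alpha_k$ and $\beta_k$, each inner product is that of one rescaled square plus $1/(n\varepsilon^2)$ times that of the given set.

Let $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. The limiting denominators are nonzero. By induction on $k$, the scalars therefore converge to those in (8) with $a'$ in place of $a$, and with $\alpha_k=\delta/t_k$. Finally, the smallest and largest possible values of $a'$ tend to $0$ and $\theta$ as $L\to\infty$. □

### The Conjugate Descent and Polak–Ribière Methods

**Theorem 2.** *For CD with $6-4\sqrt2<\theta<1$, and for PR with $3/4\le\theta<1$, some instance has an iterate outside $\mathcal B$.*

*Proof.* The passenger is one pixel with value $-R+z_k$, whose four neighbors have value $-R$. Its gradient satisfies $\delta g=8\delta\varphi'(z)=hz+o(z)$. Take $z_0>0$ small. By Lemma 3, it suffices to show that the linearization of (9) produces a negative $z_k$.

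For CD take $a=0$. Then

$$z_{k+1}=\tfrac12(3-h)z_k-\tfrac12z_{k-1}\qquad(k\ge1).$$

The characteristic roots are nonreal when $3-2\sqrt2<h<1/2$. Hence every nonzero real solution takes negative values.

For PR take $a=\theta$. Then $z_1=(1-h)z_0$ and

$$z_2=z_1-\frac{hz_1}{1-\theta}+\theta hz_0=\frac{4-8\theta+5\theta^2-2\theta^3}{4(1-\theta)}\,z_0.$$

The numerator is decreasing in $\theta$ and equals $-1/32$ at $\theta=3/4$. □

The effect can be large for the parameters of [1], which are $\varphi(t)=\sqrt{t^2+100}$ and $\theta=\sqrt{0.99}$, with gray levels in $[0,255]$. For PR with $a=\theta$ and $z_0=50$, the recursion (9) gives $z_1\approx45.1$ and $z_2\approx-919$.

### The Fletcher–Reeves Method

With a slow driver, FR turns the passenger into a weakly damped vibrating membrane. We take a round membrane, so that waves focus at its center. Bessel functions arise similarly in the continuous limit of Nesterov's method [14], and focusing at the center of a ball is familiar from the Pinsky phenomenon [11].

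**Theorem 3.** *For FR and every $\theta\in(0,1)$, $W(c)\to\infty$ as $c\to\infty$.*

*Proof.* The function $W$ is nondecreasing, so it suffices to show that it is unbounded. Suppose that $\|u_k\|_\infty\le B$ for all iterates of all instances. By Lemma 3 with $a=0$, the same bound holds for every passenger evolving by

$$(k+1)s_k=ks_{k-1}-\delta g_k,\qquad\text{that is,}\qquad s_k=-\frac\delta{k+1}\sum_{l=0}^kg_l.\tag{10}$$

Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_0$. Fix $\varepsilon>0$. On the unit disk put

$$U_0(x)=\sum_{n\ge1}b_nJ_0(j_n|x|),\qquad b_n=\frac{2Re^{-\varepsilon j_n^2}}{j_nJ_1(j_n)}.$$

This is the solution at time $\varepsilon$ of the Dirichlet heat equation with initial value $R$. Hence $0\le U_0\le R$, and the extension of $U_0$ by zero is Lipschitz.

The passenger is $\Omega=\{i\in\mathbb Z^2:|i|<L\}$, with clean values $0$ and $u_0(i)=U_0(i/L)$. In this proof $\mathcal F$ is its functional, and implied constants are independent of $k$ and $L$.

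By (10) and the Lipschitz bound,

$$\delta\big(\mathcal F(u_{k+1})-\mathcal F(u_k)\big)\le\delta g_k^Ts_k+\tfrac12\|s_k\|^2\le\tfrac k2\|s_{k-1}\|^2-\tfrac{k+1}2\|s_k\|^2.$$

Summing gives $\mathcal F(u_k)\le\mathcal F(u_0)=\mathcal F(0)+O(1)$. Since $\|u_k\|_\infty\le B$, it follows that

$$\sum_{\{i,j\}}(u_k(i)-u_k(j))^2=O(1).\tag{11}$$

Fix $n$. Let $\phi(i)=J_0(j_n|i|/L)$ on $\Omega$ and $\phi=0$ elsewhere, and put $\hat u_k=L^{-2}u_k^T\phi$. The edge differences of $\phi$ are $O(1/L)$, and $|\varphi'(t)-\varphi''(0)t|\le Ct^2$. Summation by parts and (11) give

$$g_k^T\phi=\frac\mu8\sum_{i\in\Omega}u_k(i)\sum_{j\sim i}(\phi(i)-\phi(j))+O(L^{-1}).$$

The inner sum equals $j_n^2L^{-2}\phi(i)+O(L^{-4})$, with an additional $O(1/L)$ at the $O(L)$ pixels having a clean neighbor. By (11), the sum of $|u_k(i)|$ over those pixels is $O(\sqrt L)$. Therefore (10) yields

$$\hat u_{k+1}=\hat u_k-\frac\chi{k+1}\sum_{l=0}^k\hat u_l+O(L^{-5/2}),\qquad \chi=\frac{\theta j_n^2}{8L^2}.$$

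Without the error term, the solution is $\hat u_0\sum_m\binom km(-\chi)^m/m!$. The largest deviation $E_k$ from this solution up to time $k$ satisfies $E_{k+1}\le(1+\chi)E_k+O(L^{-5/2})$.

Take $K=\lfloor18L^2/\theta\rfloor$ and let $L\to\infty$. Then $E_K\to0$ and $K\chi\to(3j_n/2)^2$. The power series of $J_0$ gives

$$\hat u_K\to J_0(3j_n)\int_{|x|<1} U_0(x)J_0(j_n|x|)\,dx.$$

A subsequence of the step functions $x\mapsto u_K(\lfloor Lx\rfloor)$ converges weakly in $L^2$ to a function bounded by $B$. The functions $J_0(j_n|x|)$ form a complete orthogonal system among radial functions on the disk. Hence the radial average of the limit is the continuous function $\sum_nb_nJ_0(3j_n)J_0(j_n|x|)$. Evaluating it at the origin, we obtain

$$2R\sum_{n\ge1}\frac{e^{-\varepsilon j_n^2}}{j_n}\,\frac{J_0(3j_n)}{J_1(j_n)}\le B\qquad\text{for all }\varepsilon>0.\tag{12}$$

Now recall from [16] that

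$$j_n=(n-\tfrac14)\pi+O(1/n),\qquad J_\nu(t)=\sqrt{2/(\pi t)}\,\big(\cos(t-\nu\pi/2-\pi/4)+O(1/t)\big).$$

Thus $J_0(3j_n)/J_1(j_n)\to1/\sqrt3$. Since $\sum1/j_n=\infty$, the left side of (12) tends to infinity as $\varepsilon\to0$. This is a contradiction. □

### The Dai–Yuan Method

Let $\Gamma=\|g_0\|^2>0$ and $v_k=\Gamma d_k/(g_k^Td_k)$. Then $v_0=g_0$ and $g_k^Tv_k=\Gamma$. Substitution in (2) shows that DY can be written as

$$u_{k+1}=u_k-\delta\nu_kv_k,\qquad v_{k+1}=v_k+\gamma_kg_{k+1},\tag{13}$$

where

$$\nu_k=\frac\Gamma{\|v_k\|^2},\qquad a_k=-\frac{v_k^Ty_k}\Gamma\in(0,\theta],\qquad\gamma_k=\frac{a_k\Gamma}{\|g_{k+1}\|^2}.$$

Since $g_{k+1}^Tv_k=(1-a_k)\Gamma$, we have

$$\frac1{\nu_{k+1}}=\frac1{\nu_k}+(2-a_k)\gamma_k,\qquad\gamma_k\le\frac{a_k}{(1-a_k)^2\nu_k}.\tag{14}$$

So each pixel keeps nearly its initial velocity as long as $\sum a_k$ is small. We construct a driver for which this lasts for a number of steps proportional to $\sqrt c/\delta$. To control the nonlinear terms we use shrinking analytic norms, as in the abstract Cauchy–Kovalevskaya theorem [10].

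**Theorem 4.** *For DY, every $\theta\in(0,1)$ and all sufficiently large $c$,*

$$C^{-1}c^{1/2}\le W(c)\le C\,c^{\frac12+\frac{2\theta}{2+3\theta}},$$

*with $C$ independent of $\theta$. In particular, $1/2$ is the largest exponent for which a lower bound holds for every $\theta$.*

*Proof. The instance.* Let $0<\varepsilon\le1/2$ be a small constant to be fixed below. For large $L$ put

$$\omega=\pi/L,\qquad n=\lceil L^3/\varepsilon\rceil,\qquad K=\lfloor\varepsilon/(\delta\omega^2)\rfloor.$$

The image has $n$ rows and columns $0,\dots,L+2$. The driver consists of the whole columns $1,\dots,L-1$, with initial value $x_0(j)=R\sin(\omega j)$ in column $j$. The passenger is one pixel in an interior row of column $L+1$, with value $z_k$ and $z_0=R$. All other pixels are clean with value $0$.

The rows of the driver remain equal. We extend their common value $x_k$ to an odd $2L$-periodic sequence. The gradient along a row is then $-2D^-\varphi'(D^+x_k)$, where $D^\pm$ are the forward and backward differences.

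For large $L$, the inner product of the initial row gradient with $x_0$ is at least $\varphi''(0)\sum_{j=0}^{L-1}(D^+x_0(j))^2\ge L\omega^2/C$. By the Cauchy–Schwarz inequality,

$$\Gamma\ge nL\omega^4/C\ge1/(C\varepsilon).\tag{15}$$

*The norms.* For $X(j)=\sum_{-L<m\le L}\hat X_me^{\mathrm i\omega mj}$ and $r\ge0$, let

$$|X|_r=\sum_m|\hat X_m|e^{r|m|},\qquad |X|_r'=\sum_m|m||\hat X_m|e^{r|m|}.$$

Then

$$|D^\pm X|_r\le\omega|X|'_r,\qquad |X|_r+t|X|_r'\le|X|_{r+t}\quad(t\ge0).\tag{16}$$

Reduction modulo $2L$ does not increase $|m|$. Hence $|XY|_r\le|X|_r|Y|_r$ and $|XY|'_r\le|X|_r'|Y|_r+|X|_r|Y|'_r$. The power series of $\varphi'$ now gives

$$|\varphi'(X)|_r'\le2\varphi''(0)|X|_r'\tag{17}$$

whenever $|X|_r$ is below a constant depending only on $\varphi$.

Let $P_k=D^+x_k/\omega$, and let $V_k$ be the row part of $v_k$ divided by $\omega^2$. By (16) and (17), $|P_0|_2+|V_0|_2\le C$. From (13) we also get

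$$\begin{aligned}|P_{k+1}|_r&\le|P_k|_r+\delta\omega^2|V_k|'_r,\\|V_{k+1}|_r&\le|V_k|_r+\tfrac\mu4\gamma_k|P_{k+1}|'_r,\end{aligned}\tag{18}$$

the second provided that $\omega|P_{k+1}|_r$ is small.

*The induction.* Put $S_k=\sum_{l<k}\gamma_l$ and $\sigma=\min\{1/2,\ 2/\mu,\ \varphi'(R)/(2\ell)\}$. We claim that $S_K\le\sigma$. Suppose that $S_k\le\sigma$ for some $k<K$, and let $l\le k$. By (14), $1/2\le\nu_l\le1$.

The radii $r_l=2-\delta\omega^2l-\mu S_l/4$ are at least one. Apply the two inequalities (18) in turn, each followed by the second inequality in (16). This gives inductively

$$|P_l|_{r_l}+|V_l|_{r_l}\le|P_0|_2+|V_0|_2\le C.$$

The same bound holds after each half step, so the smallness condition in (18) is met for large $L$. In particular, the edge differences of $v_l$ in the driver are at most $C\omega^3$. By (15), the contribution of the driver to $-v_l^Ty_l$ is therefore at most

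$$C\delta nL\omega^6\le C\delta\omega^2\Gamma.$$

The passenger entry of $v_l$ differs from $8\varphi'(R)$ by at most $8\ell\sigma$. It thus lies in $[4\varphi'(R),12\ell]$, and

$$z_{l+1}\le z_l-2\delta\varphi'(R).\tag{19}$$

The contribution of the passenger to $-v_l^Ty_l$ is at most $96\ell(\varphi'(z_l)-\varphi'(z_{l+1}))$. These terms telescope to at most $192\ell^2$. Altogether,

$$\sum_{l\le k}a_l\le C\delta\omega^2K+192\ell^2/\Gamma\le C\varepsilon.$$

Fix $\varepsilon$ so that the right side is at most $\sigma/8$. Then (14) gives $\gamma_l\le8a_l$, and so $S_{k+1}\le\sigma$. This proves the claim.

Now (19) holds for all $l<K$. Hence $\operatorname{ov}(u_K)\ge L^2/C$ for large $L$. The instance has at most $CL^4$ noisy pixels, and the lower bound follows.

*The upper bound.* Consider any instance. We use an auxiliary point, as is usual in the analysis of accelerated methods [9]. Put

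$$e_k=u_k-u^*,\qquad\tilde v_k=v_k/\Gamma,\qquad w_k=e_k-f_k\tilde v_k,\qquad B_k=\max(\|e_k\|,\|w_k\|).$$

By convexity, $g_k^Tw_k=g_k^Te_k-f_k\ge0$. So adding a nonnegative multiple of $g_k$ to $w_k$ cannot shorten it. This gives $B_0=\|e_0\|\le2R\sqrt c$. By (13) it also gives $\|w_{k+1}\|\le\|w'\|$, where

$$w'=e_{k+1}-f_{k+1}\tilde v_k=w_k-\Delta\tilde v_k,\qquad\Delta=f_{k+1}-f_k+\delta\|p_k\|^2.$$

By (4), $0\le\Delta\le\frac\theta{2-\theta}(f_k-f_{k+1})$. Moreover $\|\tilde v_k\|\le2B_k/f_k$, and $e_{k+1}$ lies between $e_k$ and $w'$. With $\kappa=2\theta/(2-\theta)$, we obtain

$$B_{k+1}\le B_k\big(1+\kappa(1-f_{k+1}/f_k)\big)\le B_k(f_k/f_{k+1})^\kappa.$$

Therefore $\operatorname{ov}(u_k)\le B_k\le C\sqrt c\,(c/f_k)^\kappa$. Eliminating $f_k$ by Lemma 1 gives $\operatorname{ov}(u_k)^{1+2\kappa}\le Cc^{1/2+2\kappa}$, which is the stated bound. □

The same instance shows that replacing (3) by a Wolfe or exact line search cannot give a maximum principle, whatever the formula for $\beta_k$.

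**Corollary 2.** *Fix $\varsigma\in[0,1)$. There is $\gamma>0$ such that, for all large $c$, some instance with at most $c$ noisy pixels has the following property. Every step $u_1=u_0-tg_0$ with $t>0$ that satisfies the curvature condition $g_1^Tg_0\le\varsigma\|g_0\|^2$ has $\operatorname{ov}(u_1)\ge\gamma\sqrt c$.*

*Proof.* For the instance above, the same estimates give

$$(1-\varsigma)\Gamma\le(g_0-g_1)^Tg_0\le Ct\omega^2\Gamma+128\ell^2.$$

By (15), a small $\varepsilon$ forces $t\ge(1-\varsigma)L^2/C$. The passenger moves to $R-8t\varphi'(R)$. □

### The Hestenes–Stiefel Method

The last two constructions need large clusters. For HS, small ones suffice. We steer the driver close to a point where its search direction vanishes, so that the passenger receives a fixed share of a step of length proportional to $\sqrt c$.

**Theorem 5.** *For HS and every $\theta\in(0,1)$, there is $\gamma=\gamma(\varphi,R,\theta)>0$ for which the following hold, with instances whose clusters have at most four pixels.*

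(a) *For all large $c$, some instance with at most $c$ noisy pixels has $\operatorname{ov}(u_4)\ge\gamma\sqrt c$.*

(b) *For every $K\ge4$, some instance with $u_0\neq u^*$ has $\|u_k-u^*\|_\infty\ge\gamma\|u_0-u^*\|$ for all $4\le k\le K$.*

The order in (a) is optimal for any fixed number of steps, since $\|s_k\|\le\delta\|g_k\|\le8\delta\ell\sqrt c$. Part (b) puts a fixed fraction of the whole initial Euclidean error into one pixel for an arbitrarily long time. Hence Corollary 1 has no analogue for HS.

*Proof.* All clean values are $0$, so $u^*=0$. The driver consists of $n$ copies of a pair of $2\times2$ clusters. One cluster of the pair is constant, and the other has a checkerboard sign pattern. The passenger consists of a single pixel and a constant $1\times2$ cluster. Every cluster is surrounded by clean pixels, and the iteration preserves these patterns by symmetry.

Let $x\in\mathbb R^2$ and $z\in\mathbb R^2$ be orthonormal coordinates for one pair and for the passenger. Their Hessians at $0$ are

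$$H=\operatorname{diag}(\mu/4,\ 3\mu/4),\qquad H'=\operatorname{diag}(\mu/2,\ 3\mu/8).$$

Start at $x_0=\varepsilon H^{-1}e$ and $z_0=\varepsilon(1,1)$, where $e=(\cos\psi,\sin\psi)$ and $0<\psi<\pi/2$. From now on we divide all vectors by $\varepsilon$. Up to a constant factor, the squared norm is $\|x\|^2+\|z\|^2/n$. As long as no denominator vanishes, the iteration depends continuously on $(\psi,\varepsilon,1/n)$, also at $\varepsilon=1/n=0$.

*The first three steps for $\varepsilon=1/n=0$.* Let $e'$ be the unit vector along $(3\sin\psi,-\cos\psi)$, so that $e^THe'=0$. Put

$$\kappa=e^Te'\in(0,1),\qquad\rho=1-\delta e^THe,\qquad\rho'=1-\delta e'^THe'.$$

As $\psi$ increases, $\rho$ decreases from $1-\theta/4$ to $1-3\theta/4$, and $\rho'$ increases between the same values. So $\rho'-\rho^2$ changes sign at a unique $\psi^*$. We take $\psi$ near $\psi^*$.

Let $G_k$ and $D_k$ be the driver parts of $g_k$ and $d_k$. The HS formula gives $d_k^Ty_{k-1}=0$. Hence the $D_k$ are alternately parallel to $e$ and $e'$, and $D_k=0$ exactly when $G_k$ is parallel to $D_{k-1}$. For $k=0,1,2,3$, the pair $(G_k^Te,G_k^Te')$ equals

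$$(1,\kappa),\qquad(\rho,\kappa),\qquad(\rho,\rho'\kappa),\qquad(\rho^2,\rho'\kappa).$$

The corresponding pairs for $e$ and $e'$ are $(1,\kappa)$ and $(\kappa,1)$. Near $\psi^*$ we have $\rho\ne1$ and $\rho\neq\rho'\kappa^2$. Thus the first three steps are defined and nonzero, and

$$D_3=\frac{\kappa(\rho^2-\rho')}{1-\kappa^2}\,e'.\tag{20}$$

There is a polynomial $Q$ of degree exactly three such that $D_3=Q(H)e$ and the passenger part of $d_3$ is $w=Q(H')H'z_0$. At $\psi^*$, both eigenvalues of $H$ are roots of $Q$. The two eigenvalues of $H'$ cannot both be roots as well, so $w\ne0$. In the rest of the proof, $e,e',\kappa,\rho,w$ denote their values at $\psi^*$.

*The fourth step.* Fix $\Lambda>0$, and let $\varepsilon\to0$ and $n\to\infty$. Let $Y$ be the driver part of $y_2$. Let $E$ be the unit vector orthogonal to $Y$ and close to $e'$. By (20) and the intermediate value theorem, we can choose $\psi\to\psi^*$ so that $D_3^TE=\Lambda/\sqrt n$.

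The identity $d_3^Ty_2=0$ gives $D_3^TY=O(1/n)$, and $Y$ stays away from zero. Hence $\sqrt nD_3\to\Lambda e'$. In the Euclidean coordinates $(x,z/\sqrt n)$ we therefore have

$$\sqrt n\,d_3\to(\Lambda e',w),\qquad\frac{z_4}{\sqrt n}\to-\frac{\delta\Lambda\rho^2\kappa}{\Lambda^2+\|w\|^2}\,w\ne0.\tag{21}$$

No relation between $\varepsilon$ and $n$ was needed. For one small fixed $\varepsilon$ and all large $n$, the unscaled passenger thus has size at least a constant times $\sqrt n$. There are $8n+3$ noisy pixels, which proves (a).

*The later steps.* Now require also $n\varepsilon^2\to\infty$. In the coordinates $(x,z/\sqrt n)$, the passenger gradient is $O(1/(\varepsilon\sqrt n))$ everywhere, because $\varphi'$ is bounded. The HS formula is unchanged when $d_{k-1}$ is rescaled. So any finite number of later steps converges to those of HS on the function $(x,z)\mapsto\frac12x^THx$, continued from the direction in (21), provided that this limiting iteration is defined.

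We show that it is defined, and that its directions are proportional to $(e_k,\sigma_kw/\|w\|)$ with $\sigma_k>0$. Here $e_k=e'$ for odd $k$, $e_k=e$ for even $k$, and $\sigma_3=\|w\|/\Lambda$.

A step in such a direction multiplies $G_k^Te_k$ by $1-\delta e_k^THe_k/(1+\sigma_k^2)$ and leaves the other of $G_k^Te$, $G_k^Te'$ unchanged. Both therefore stay positive. Put $r_k=G_k^Te'/(\kappa G_k^Te)$, so that $r_3=1$. Choose $\bar\sigma>0$ with

$$1-\frac{1-\rho^2}{1+\bar\sigma^2}\le\rho^{3/2}.$$

An even step multiplies $r_k$ by at most $1/\rho$. An odd step with $\sigma_k\le\bar\sigma$ multiplies it by at most $\rho^{3/2}$. Hence, if $k\ge4$ and $\sigma_3,\dots,\sigma_{k-1}\le\bar\sigma$, then $0<r_k\le\rho^{(k-3)/4}<1$.

The vector $G_k$ is a positive multiple of $(1-\kappa^2r_k)e-\kappa(1-r_k)e'$. Forming $d_k$ eliminates its component along $e_{k-1}$. So $d_k\neq0$, and

$$\frac{\sigma_k}{\sigma_{k-1}}=\begin{cases}\dfrac{\kappa(1-r_k)}{1-\kappa^2r_k}\le\kappa,&k\text{ even},\\[3mm]\dfrac{1-\kappa^2r_k}{\kappa(1-r_k)}\le\dfrac1{\kappa(1-r_k)},&k\text{ odd}.\end{cases}$$

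Thus $0<\sigma_k\le\sigma_3\prod_{j\ge1}(1-\rho^{j/4})^{-1}$. Fix $\Lambda$ so large that this bound is at most $\bar\sigma$. The induction then continues for all $k$.

In the limiting iteration, every step with $k\ge3$ moves the passenger by a negative multiple of $w$. Its distance from $0$ therefore never falls below the value in (21). The initial error tends to $\|H^{-1}e\|$ in the same units, and the passenger has only three pixels. Given $K$, we obtain (b) by taking $\varepsilon$ small and $n\varepsilon^2$ large. □

## 5 Conclusion

Under Assumption 1 and with the step (3), the dynamic range theorem of [1] extends from the minimizer to the iterates, for small steps, for exactly two of the five formulas. One of them is PR, which was also the fastest in the experiments of [1]. For $\varphi(t)=\sqrt{t^2+\alpha}$, PR preserves the range when $\delta\le\sqrt\alpha/40$. Among the admissible steps, CD preserves it on every instance exactly when $\delta\le(3-2\sqrt2)\sqrt\alpha/8$. For FR, DY and HS the worst-case overshoot is unbounded, however small $\delta$ is.

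Several quantitative questions remain. We have not decided what PR does for $2/5<\theta<3/4$, and our proof for FR gives no growth rate. For DY at fixed $\theta$ the two exponents in Theorem 4 differ. For HS over an unlimited number of steps, we only know that the order of $W(c)$ lies between $\sqrt c$ and $c$.
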